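# The Price of Combining Batch and Online Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether one sequential predictor can be nearly min-max optimal under log-loss for all training sizes $N$ and all test sizes $L$ at once. For every class of i.i.d. sources we construct a predictor whose regret is within a factor $O(\sqrt{\log T})$ of the min-max regret whenever $N+L\le T$. An explicit class shows that this factor is unavoidable, up to a power of $\log\log T$, even when only pure batch and pure online prediction are required. With data features it is tight up to a constant. The worst-case factor drops to $\Theta(\log\log T)$ for classes whose batch regret decays regularly, and to a universal constant for all convex classes.**

## I. Introduction

In universal prediction, a learner assigns probabilities to symbols drawn from an unknown member of a hypothesis class. Fogel and Feder [1] placed the batch and online versions of this task in one family, where the learner sees $N$ symbols and is scored on the next $L$. Batch prediction is the case $L=1$, and online prediction is the case $N=0$. They showed that the min-max regret $R^*(N,L)$ is a conditional capacity, attained by a mixture whose prior is tuned to the pair $(N,L)$.

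A learner is seldom told this pair. A model that keeps learning while in use may be judged on its next prediction, on its entire record, or on any stretch in between. For the multinomial class this causes no difficulty: the proof in [1] applies an optimal batch rule at every step, and this single predictor attains the leading term for all pairs. Is something similar true for every class?

We define the *price of combining* as the smallest factor within which one predictor can match $R^*(N,L)$ for all $N+L\le T$. Our results are the following.

| Hypothesis classes | Worst-case price |
|---|---|
| Arbitrary | $(\log T)^{1/2+o(1)}$ |
| Arbitrary, with data features | $\Theta(\sqrt{\log T})$ |
| Regular batch regret | $\Theta(\log\log T)$ |
| Convex | $\Theta(1)$ |

Batch and online prediction are therefore conflicting goals in general. In the worst case, a predictor that is within a factor $K$ of the batch optimum at all times loses a factor of roughly $(\log T)/K$ online. Convexity removes the conflict. The upper bounds are non-asymptotic and involve neither the alphabet size nor any smoothness assumption.

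Sections II and III review earlier work and define the problem. Section IV proves the general upper bound, and Section V the lower bounds. Regular and convex classes are treated in Sections VI and VII, and Section VIII lists open questions.

## II. Previous Works

### A. Batch and Online Regret

The online problem is surveyed in [2]. Its regret is known for smooth parametric classes [3], and is governed by metric entropy for large ones [4]. The multinomial batch problem was solved to first order in [5], [6]. Conditional capacity theorems appear in [1], [7], [8]. For location and scale families, Liang and Barron [9] found a predictor that is exactly min-max for all test sizes, by invariance.

The usual passage from online to batch prediction is to average the online predictions, as in Yang and Barron [10]. Under entropy conditions this gives the right rates for nonparametric classes. We use such averaging repeatedly.

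### B. Meeting Several Criteria at Once

The closest precedent for our lower bounds is Yang's theorem [11] that model selection cannot be both consistent and rate-optimal. The switch distribution [12] combines consistency with optimal cumulative risk, and for nested exponential families it misses the batch rate by at most a $\log\log N$ factor [13]. These works concern adaptation to a smaller model, whereas here there is one known class and only the scoring period varies. Our two-point arguments are in the spirit of the constrained risk inequality of [14].

Guarantees on every time interval are also studied for changing sources and individual sequences [15]–[18]. Those methods pay an additive overhead. Section VI uses them, but they do not give Theorem 1, because $R^*(N,L)$ may be far smaller than the overhead. To our knowledge, the price defined below has not been determined before.

## III. Formal Problem Statement

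Let $\{p_\theta,\theta\in\Theta\}$ be densities with respect to a $\sigma$-finite measure on a standard Borel space, for instance a finite alphabet. We identify $\theta$ with $p_\theta$. The symbols are i.i.d. from $p_\theta$. Logarithms are natural unless marked, and $c$ denotes positive universal constants that may change from line to line.

A *rule for time $t\ge0$* maps $y^t$ to a density $g(\cdot|y^t)$. Its regret is
$$\ell(\theta,g)=\mathbf E_\theta\, D\big(p_\theta\,\|\,g(\cdot|Y^t)\big).$$
A *predictor* $q=(q_0,q_1,\dots)$ has one rule for each time. For the *window* $W=\{N,\dots,N+L-1\}$, let
$$S_q(W)=\sup_\theta\sum_{t\in W}\ell(\theta,q_t),\qquad C(W)=\inf_q S_q(W).$$
Write $R_q(N,L)=S_q(W)/L$. By the chain rule, the min-max regret of [1] is $R^*(N,L)=C(W)/L$. The price of combining is
$$\Pi_T(\Theta)=\inf_q\ \max_{N+L\le T}\ \frac{R_q(N,L)}{R^*(N,L)} .$$

We denote the batch regret by $r_t=R^*(t,1)$ and assume $0<r_t<\infty$, so that the ratios are defined. This holds whenever $r_0<\infty$ and some two distinct members of the class are not mutually singular.

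Two elementary facts will be used throughout:

- A rule for time $t$ can be used at any later time with the same regret, by ignoring the extra symbols.
- The regret of an average of rules is at most the average of their regrets. In particular, randomization does not help.

Hence $r_t$ is non-increasing, and averaging the rules of a window gives
$$C(W)\ \ge\ |W|\,r_{\max W}. \tag{1}$$
Also, $C$ is subadditive and monotone under inclusion. By (1), $r_{N+k}\le C(W)/(k+1)$ for $k<L$. Using an optimal batch rule at each step therefore gives $\Pi_T\le1+\log T$.

Let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Since $D\ge H^2$ and $H$ is a metric, every density $g$ satisfies
$$D(p\|g)+D(p'\|g)\ \ge\ \tfrac12H^2(p,p'). \tag{2}$$
The total variation distance between the $t$-fold products of $p$ and $p'$ is at most $\sqrt t\,H(p,p')$. Together with (2), this gives Le Cam's two-point bound [19, Ch. 2]: for every rule $g$ for time $t$,
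$$tH^2(p,p')\le\tfrac14\quad\Longrightarrow\quad \ell(p,g)+\ell(p',g)\ge\tfrac14H^2(p,p'). \tag{3}$$

## IV. A Predictor for Every Class

*Theorem 1:* For every class there is a single predictor $q$ such that, for all $N\ge0$ and $L\ge1$,
$$R_q(N,L)\ \le\ 264\sqrt{\log_2(N+L+1)}\;R^*(N,L).$$

The idea is to cut time into pieces and sort the pieces by their batch cost. Pieces of equal cost are then optimized jointly, in groups that are small enough to protect short windows and large enough to benefit long ones.

*Proof of Theorem 1:* First fix a horizon $T$ and a number $K\ge1$. We construct $q$ such that every window $W\subseteq[0,T)$ of length $L$ satisfies
$$S_q(W)\le\Big(58K+\frac{8\log_2L}{K}\Big)C(W). \tag{4}$$

*Step 1: pieces.* Let $\rho_t$ be the integer power of two with $r_t\le\rho_t<2r_t$. An *epoch* is a maximal interval of times in $[0,T)$ on which $\rho_t$ is constant. An epoch $E$ with first time $\tau$ and value $\rho$ is divided into the nonempty *pieces*
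$$F_i=E\cap[\tau+2^i-1,\ \tau+2^{i+1}-1),\qquad i=0,1,\dots$$
Give $F=F_i$ the weight $\lambda_F=2^i\ge|F|$ and the *mass* $m_F=2^i\rho$. Masses are powers of two, and an epoch has at most one piece of each mass.

Throughout a piece $F$ we will use one rule $g_F$, which is a rule for time $\min F$. For a set $\mathcal A$ of pieces, define
$$\tilde C(\mathcal A)=\inf_{(g_F)}\ \sup_\theta\sum_{F\in\mathcal A}\lambda_F\,\ell(\theta,g_F).$$
This set function is monotone and subadditive, and
$$m_F/2<\tilde C(\{F\})\le m_F. \tag{5}$$
Moreover, if all pieces of $\mathcal A$ belong to epochs contained in $W$, then
$$\tilde C(\mathcal A)\le2C(W). \tag{6}$$
To see this, take any predictor. For $F_0$ use its rule at time $\tau$. For $F_i$ with $i\ge1$, average its rules at the $2^{i-1}$ times $\tau+2^{i-1},\dots,\tau+2^i-1$. These sets of times are disjoint and lie in $W$, and each time receives weight at most $2$.

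*Step 2: groups.* For each $m$, list the pieces of mass $m$ in chronological order. Cut the list greedily into consecutive *groups*, closing a group as soon as its value of $\tilde C$ reaches $Km$. Only the last group may remain unclosed. By (5) and subadditivity, a closed group has at least $K$ pieces, and every group has $\tilde C<(K+1)m$.

For each group $\mathcal G$, choose rules with
$$\sup_\theta\sum_{F\in\mathcal G}\lambda_F\,\ell(\theta,g_F)\le(K+1)m, \tag{7}$$
and set $q_t=g_F$ for $t\in F$. Keeping one term of (7) gives
$$\ell(\theta,q_t)\le(K+1)\rho_t\qquad\text{for all }\theta\text{ and }t<T. \tag{8}$$

*Step 3: the regret on a window.* Fix $W=\{N,\dots,N+L-1\}$ and write $C=C(W)$. By (1) and (8), the parts of $W$ in the first and last epochs that it meets cost at most $2(K+1)C$ each. The times with $\rho_t\le r_N/L$ cost at most $(K+1)r_N\le(K+1)C$ in total.

The remaining times form $n$ consecutive epochs contained in $W$. Their values $\rho$ lie between $r_N/L$ and $2r_N$, so $n\le\log_2L+2$. Let $\mathcal A_m$ be the set of their pieces of mass $m$. It has at most $n$ elements, and they are consecutive in the list for $m$. Consider the groups that meet $\mathcal A_m$.

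- The first and last of them cost at most $(K+1)m$ each. By (5) and (6), they exist only if $m<4C$.
- The others are closed and contained in $\mathcal A_m$. There are at most $n/K$ of them, and by (6) they exist only if $Km\le2C$.

The powers of two not exceeding $x$ sum to at most $2x$. Summing over $m$, the remaining times cost at most
$$2(K+1)\cdot8C+\frac nK(K+1)\cdot\frac{4C}K\ \le\ 16(K+1)C+\frac{8n}KC .$$
Thus $S_q(W)\le\big(21(K+1)+8n/K\big)C$, which implies (4).

*Step 4: removing the horizon.* Let $T_{-1}=0$ and $T_i=2^{4^i}$ for $i\ge0$. At the times in $[T_{i-1},T_i)$, use the predictor built for $T=T_i$ and $K=2^i$. By (4), the part of any window $W$ in this range costs at most $66\cdot2^i\,C(W)$. If $W$ ends in the $i$-th range, the total is at most $132\cdot2^i\,C(W)$, and $2^i\le2\sqrt{\log_2(N+L+1)}$. ■

The same pieces give a trade-off between the two classical problems. For a predictor $q$ and a horizon $T$, define its batch and online ratios
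$$K_b=\max_{t<T}\frac{R_q(t,1)}{R^*(t,1)},\qquad K_o=\frac{R_q(0,T)}{R^*(0,T)} .$$

*Corollary 1:* For every class, every $T$ and every $K\ge1$, some predictor has $K_b\le6K$ and $K_o\le5+4(\log_2T+2)/K$.

*Proof:* Let $C=C([0,T))$. By (6), there are rules for all the pieces with $\sup_\theta\sum_F\lambda_F\ell(\theta,g_F)\le3C$. Keep them on the pieces of mass at least $C/K$, where their regret is at most $3K\rho_t\le6Kr_t$.

On the other pieces, use rules with regret at most $2\rho_t$. These cost at most $4C/K$ in each epoch. At most $\log_2T+2$ epochs have $\rho>r_0/T$, and in all other epochs together these rules cost at most $2r_0\le2C$. ■

## V. Lower Bounds

### A. The Missing-Letter Class

Let the alphabet be $\{1,2,\dots\}$, and let $\epsilon_k=1/(k!)^2$. Define $p_\infty(k)=\epsilon_k$ for $k\ge2$, with the remaining mass on the letter $1$. For $k\ge2$, let $p_k$ be $p_\infty$ conditioned on avoiding the letter $k$. The class is $\{p_2,p_3,\dots\}\cup\{p_\infty\}$. Note that
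$$D(p_k\|p_\infty)=-\log(1-\epsilon_k)\le2\epsilon_k .$$

When the letter $k$ is overdue, a good batch predictor must conclude that it will never appear. Under $p_\infty$ this conclusion is occasionally wrong, and the errors accumulate over $k$.

*Theorem 2:* For this class and all large $T$, every predictor satisfies
$$K_bK_o\ \ge\ \frac{c\log T}{(\log\log T)^3}.$$
Consequently, $\Pi_T\ge c\sqrt{\log T}/(\log\log T)^{3/2}$.

*Proof of Theorem 2:* Let $n$ be the largest integer with $1/\epsilon_n\le T$. Then $n$ is of order $\log T/\log\log T$. Since $K_o\ge1$, we may assume that $1\le K_b\le n$.

The uniform mixture of the sources $p_2,\dots,p_n,p_\infty$ gives
$$C([0,T))\le\log n+2T\epsilon_{n+1}\le\log n+2. \tag{9}$$

Next we bound $r_t$. Fix $k\ge2$, write $s_j=t\epsilon_j$, and suppose that $s_k\ge1$. Consider the following rule. If all the letters $2,\dots,k$ have appeared, predict $p_\infty$. Otherwise, let $j\ge2$ be the smallest missing letter and predict $(1-e^{-s_j})p_j+e^{-s_j}p_\infty$. When the source is $p_i$, there are three cases.

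- No letter is selected. Then $i>k$, and the divergence is at most $2\epsilon_{k+1}$.
- The selected letter is $j=i$. By convexity, the divergence is at most $2\epsilon_je^{-s_j}$.
- A given letter $j<i$ is selected, which has probability at most $e^{-s_j}$. The prediction equals $e^{-s_j}p_\infty$ at $j$ and is at least $p_\infty$ elsewhere. The divergence is thus at most $D(p_i\|p_\infty)+p_i(j)s_j\le2\epsilon_j(1+s_j)$.

Hence $r_t\le2\epsilon_{k+1}+2\sum_{j=2}^k\epsilon_j(1+s_j)e^{-s_j}$. For $3\le j\le k$ we have $s_{j-1}=j^2s_j$, so the ratio of term $j-1$ to term $j$ is at most $j^4e^{1-j^2}<1/2$. Therefore
$$r_t\le\epsilon_k\Big[\frac2{(k+1)^2}+4(1+s_k)e^{-s_k}\Big]. \tag{10}$$

Define $\sigma\ge1$ by $(1+\sigma)e^{-\sigma}=1/(32K_b)$. Then $\sigma\le c\log n$ and $e^{-\sigma}\ge c/(K_b\log n)$. For $n/2\le k<n$, let $U_k$ consist of the $1/\epsilon_k$ integers in $[\sigma/\epsilon_k,(\sigma+1)/\epsilon_k)$. For large $n$ these sets are disjoint and lie below $T$. For $t\in U_k$ and large $n$, (10) gives
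$$\ell(p_k,q_t)\le K_br_t\le\epsilon_k/4 .$$

A sequence that avoids $k$ satisfies $p_\infty(y^t)=(1-\epsilon_k)^tp_k(y^t)$. Also, $H^2(p_\infty,p_k)\ge\epsilon_k$. By (2), for $t\in U_k$,
$$\ell(p_\infty,q_t)\ \ge\ (1-\epsilon_k)^t\Big(\frac{\epsilon_k}2-\ell(p_k,q_t)\Big)\ \ge\ e^{-\sigma-2}\,\frac{\epsilon_k}4 .$$
The last step uses $1-\epsilon_k\ge e^{-\epsilon_k-\epsilon_k^2}$ and $(\sigma+1)\epsilon_k\le1$.

Summing over $t$ and $k$, the online regret under $p_\infty$ is at least $cn/(K_b\log n)$. By (9), $K_bK_o\ge cn/\log^2n$. ■

Thus Theorem 1 and the trade-off of Corollary 1 are both optimal up to powers of $\log\log T$. In particular, chaining optimal batch rules can lose almost the full factor $\log T$.

The infinite alphabet serves only to have one class for all $T$. For a given $T$, we may drop the sources $p_k$ with $n<k<\infty$ and merge their letters into the letter $1$, and the proof is unchanged.

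### B. Prediction with Data Features

Now let the data be i.i.d. pairs $(X_t,Y_t)$, whose joint law depends on $\theta$. A rule for time $t$ sees the first $t$ pairs and the feature $X_{t+1}$. Its regret is the expected divergence from $p_\theta(\cdot|X_{t+1})$ to its prediction of the label. The quantities $C(W)$ and $\Pi_T$ are defined from these regrets as before.

The proof of Theorem 1 used only the two elementary facts of Section III, so it applies here too. In this setting it is sharp.

*Theorem 3:* For all large $T$ there is a finite class, with finitely many feature values and binary labels, for which $\Pi_T\ge c\sqrt{\log T}$.

*Proof of Theorem 3:* Let $n$ be the largest integer with $(n+1)2^{n+1}\le T$. Put
$$L=2^{n+1},\qquad N=nL,\qquad A=\sqrt n,\qquad \Theta=\{0,1,\dots,n\}.$$
The feature $X=(J,\xi_1,\dots,\xi_n)$ has independent coordinates, and $J$ is uniform on $\{1,\dots,n\}$. The coordinate $\xi_j$ either reveals the bit $\mathbf 1\{\theta=j\}$ or is erased. With $\delta_j=2^{-j}$, the erasure probability is $e^{-\delta_j}$ if $\theta\ne j$, and $e^{-\delta_j}A^{1/N}<1$ if $\theta=j$. The label satisfies
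$$p_\theta(Y=1|X)=\tfrac12+\gamma_J\mathbf 1\{\theta=J\},\qquad\gamma_j^2=n\nu\,\delta_je^{\delta_jN},$$
where $\nu>0$ is so small that every $\gamma_j\le1/(4T)$.

Write the times of $W=\{N,\dots,N+L-1\}$ as $t=N+u-1$, with $1\le u\le L$. Let $G_j$ be the event that $\xi_j$ is erased in all $N+u$ features seen at time $t$. If $\theta\ne j$, its probability is $e^{-\delta_j(N+u)}$. If $\theta=j$, it is larger by the factor $A^{1+u/N}\in[A,2A]$.

Outside $G_J$ the law of the label is known. On $G_J$, choosing the wrong one of its two possible laws costs at most $5\gamma_J^2$. Always choosing $\frac12+\gamma_J$ gives
$$r_t\le5\nu\sum_j\delta_je^{-\delta_ju}\le10\nu\int_0^\infty e^{-xu}dx=\frac{10\nu}u .$$
Always choosing $\frac12$ gives
$$C(W)\le10A\nu\max_j\sum_{u\ge1}\delta_je^{-\delta_ju}\le10A\nu .$$

Take any predictor, and let $2^j\le u<2^{j+1}$ with $1\le j\le n$. Write its prediction at time $t$ as $\frac12+z$, and let $B=G_j\cap\{J=j\}$. On $B$, the likelihood of the observations under $\theta=j$ is at least $A(1-2\gamma_j)^t\ge A/2$ times their likelihood under $\theta=0$. By Pinsker's inequality,
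$$\ell(0,q_t)+\frac2A\ell(j,q_t)\ \ge\ 2\,\mathbf E_0\big[(z^2+(z-\gamma_j)^2)\mathbf 1_B\big]\ \ge\ \gamma_j^2P_0(B)=\nu\delta_je^{-\delta_ju}\ \ge\ \frac\nu{4u}.$$

Suppose that all batch ratios in $W$ are at most $A/160$. Then $\ell(0,q_t)\ge\nu/(8u)$ for $2\le u<L$, and so $S_q(W)\ge n\nu/16$. The ratio on $W$ is then at least $n/(160A)$. In either case, $\Pi_T\ge\sqrt n/160$. ■

## VI. Regular Classes

In the examples above, the batch regret falls abruptly. We now exclude this by the doubling condition
$$r_t\le\kappa\,r_{2t+1}\qquad\text{for all }t\ge0. \tag{11}$$
A class is *regular* if (11) holds for some $\kappa$ and $\inf_t(t+1)r_t>0$. This includes every class with $r_t$ of order $t^{-\beta}$, where $0<\beta\le1$.

*Lemma 1:* Assume (11). There are predictors $q^{(1)}$ and $q^{(2)}$ such that every window with $N\ge1$ satisfies
$$S_{q^{(1)}}(W)\le10\kappa^3C(W)+\frac{cL}{N+L}\log\log(N+L+2),$$
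$$S_{q^{(2)}}(W)\le10\kappa^3C(W)+c\sum_{t\in W}\frac1t .$$

*Proof:* We combine switching [12], [15], [16] with averaging. Let $t_j=2^j-1$, define the cells $I_j=[t_j,t_{j+1})$, and write $I_{a,b}=I_a\cup\dots\cup I_b$. For $a\le b$, choose a predictor $e^{a,b}$ whose regret on $I_{a,b}$ is at most $2C(I_{a,b})$.

Consider the following random schedule. At the start of cell $a$, with probability $\alpha_a$, draw $k\ge0$ from a law $\beta$ and adopt $e^{a,a+k}$. Otherwise keep the current predictor. Here $\alpha_0=1$. Let $g$ be the Bayesian mixture over schedules.

Regardless of the past, a schedule adopts $e^{a,b}$ at cell $a$ and keeps it through cell $b$ with probability
$$\pi_{a,b}=\alpha_a\beta_{b-a}\prod_{j=a+1}^b(1-\alpha_j).$$
The conditional density that $g$ assigns to the symbols predicted in $I_{a,b}$ is thus at least $\pi_{a,b}$ times that of $e^{a,b}$. Hence
$$S_g(I_{a,b})\le2C(I_{a,b})+\log(1/\pi_{a,b}).$$

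For $t\in I_j$ with $j\ge1$, let $q_t$ be the average of the rules $g_s$ over $s\in I_{j-1}$. Suppose that $W$ begins in cell $a\ge1$ and ends in cell $b$, and put $\omega=\min(1,L/2^a)$. Since $|W\cap I_j|/|I_{j-1}|\le2\omega$,
$$S_q(W)\le2\omega\,S_g(I_{a-1,b-1}).$$

By subadditivity, $C(I_{a-1,b-1})\le\frac32\,2^ar_{t_{a-1}}+C(W)$. The first $\omega2^a$ times of $W$ precede $t_{a+2}$, so (1) and (11) give $\omega2^ar_{t_{a-1}}\le\kappa^3C(W)$. Therefore
$$S_q(W)\le10\kappa^3C(W)+2\omega\log(1/\pi_{a-1,b-1}).$$

For $q^{(1)}$, take $\alpha_a=1/(a+1)$ and $\beta_k=1/((k+1)(k+2))$. Then $\pi_{a-1,b-1}\ge(b+1)^{-3}$. The claim follows from $2^b\le N+L$ and $\omega\le3L/(N+L)$.

For $q^{(2)}$, take $\alpha_a=1/2$ for $a\ge1$, and $\beta_k=2^{-k-1}$. Then $\pi_{a-1,b-1}\ge4^{-(b-a+1)}$. The sum $\sum_{t\in W}1/t$ is at least $\omega/4$, and at least $(b-a-1)/2$. Hence $\omega(b-a+1)\le10\sum_{t\in W}1/t$. ■

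*Theorem 4:* Under (11), one predictor satisfies, for all $N$ and $L$,
$$R_q(N,L)\le12\kappa^3R^*(N,L)+\frac{c\log\log(N+L+2)}{N+L}. \tag{12}$$
In particular, every regular class has $\Pi_T=O(\log\log T)$. Conversely, the Bernoulli class with $\theta\in\{0\}\cup\{2^{-k}:k\ge1\}$ is regular, and has $\Pi_T\ge c\log\log T$ for all large $T$.

*Proof of Theorem 4:* Use $q^{(1)}$, with a rule of regret at most $2r_0$ at time $0$. This gives (12). The bound on $\Pi_T$ follows because $R^*(N,L)\ge r_{N+L-1}$.

For the Bernoulli class, the count $n_y$ of a letter $y$ satisfies $p_\theta(y)\,\mathbf E[1/(n_y+1)]\le1/(t+1)$. The add-one rule and Jensen's inequality therefore give
$$r_t\le\log\frac{t+2}{t+1}\le\frac1{t+1}.$$
Let $\theta_t$ be the member of the class with $\frac1{16}<(t+1)\theta_t\le\frac18$. Its squared Hellinger distance from $\theta=0$ lies between $\theta_t$ and $2\theta_t$. By (3), $r_t\ge1/(128(t+1))$, so the class is regular. A uniform mixture over $k\le\lceil\log_2T\rceil$ gives
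$$C([0,T))\le\log\lceil\log_2T\rceil+2 .$$

Suppose that all ratios of $q$ up to time $T$ are at most $K$, and let $x_t=q_t(1|0^t)$. Since $(1-\theta_t)^t\ge1/2$,
$$\frac K{t+1}\ge\ell(\theta_t,q_t)\ge\frac{\theta_t}2\Big(\log\frac{\theta_t}{x_t}-1\Big).$$
Thus $x_t\ge e^{-1-32K}/(16(t+1))$. The online regret under $\theta=0$ is at least $\sum_{t<T}x_t\ge ce^{-32K}\log T$. It follows that $Ke^{32K}\ge c\log T/\log\log T$, and so $K\ge c\log\log T$. ■

## VII. Convex Classes

A class is *convex* if it contains $(1-x)p+xp'$ whenever it contains $p$ and $p'$ and $0\le x\le1$. Examples are the multinomial class, envelope classes, mixtures over a fixed dictionary, and classes of monotone or Lipschitz densities.

*Theorem 5:* There is a universal constant $c$ such that every convex class admits a single predictor with $R_q(N,L)\le c\,R^*(N,L)$ for all $N\ge0$ and $L\ge1$.

The main step is to show that the batch regret of a convex class cannot fall abruptly. We use the nonnegative function
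$$d(u,v)=u\log\frac uv-u+v=\int_v^u\frac{u-x}x\,dx .$$
If $p$ is a density and $g\ge0$ has integral $Z\in(0,\infty)$, then $D(p\|g/Z)\le\int d(p,g)$, because $\log Z\le Z-1$. Equality holds when $Z=1$.

*Lemma 2:* Every convex class satisfies $(t+1)^2r_t\le2^{13}(T+1)^2r_T$ for $t\le T$. In particular, it satisfies (11) with $\kappa=2^{15}$.

*Proof:* Let $s,u\ge0$ be integers with $s+u\le T$. Put $\alpha=(u+1)/(2(T+1))$ and $\eta=1/128$. We construct a randomized rule for time $s+u$. Let $p$ be the source, and let $\varepsilon>0$ be small.

Apply a nearly optimal rule to the first $s$ symbols. Let $f$ be a member of the class whose Hellinger distance to the output is within $\varepsilon$ of the smallest possible. It can be selected measurably from a countable dense subset. By the triangle inequality,
$$\mathbf EH^2(p,f)\le4r_s+O(\varepsilon).$$

By convexity, $p'=(1-\alpha)f+\alpha p$ is in the class. To simulate $T$ symbols from $p'$, mark each position independently with probability $\alpha$. Fill the marked positions with fresh source symbols, and the others with draws from $f$.

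By Markov's inequality, there are at most $u$ marks with probability at least $1/2$. We draw the marks conditioned on this event, so that $u$ fresh symbols suffice. The conditioning at most doubles the expectation of a nonnegative variable. A nearly optimal rule for time $T$ therefore returns a density $g'$ with
$$\mathbf ED(p'\|g')\le2r_T+O(\varepsilon).$$

Let $\tilde g=(g'-(1-\alpha)f)/\alpha$ and $g=\max(\tilde g,\eta f)$. We claim that, pointwise,
$$d(p,g)\le\frac{d(p',g')}{\eta\alpha^2}+4\eta\big(\sqrt p-\sqrt f\big)^2. \tag{13}$$
A change of variable gives
$$d(p',g')=\alpha^2\int_{\tilde g}^{p}\frac{p-x}{(1-\alpha)f+\alpha x}\,dx,$$
and the denominator is at most $x/\eta$ when $x\ge\eta f$. Split the range of integration defining $d(p,g)$ at $\eta f$. The part above $\eta f$ lies between $\tilde g$ and $p$, so it is bounded by the first term of (13). The part below $\eta f$ is present only when $p<\eta f$, and then it contributes at most $\eta f\le4\eta(\sqrt p-\sqrt f)^2$. This proves (13).

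Predict with the normalization of $g$. Integrating (13), taking expectations and letting $\varepsilon\to0$ yields
$$r_{s+u}\le\frac{256}{\alpha^2}\,r_T+\frac{r_s}8 .$$

Now let $t$ maximize $(t+1)^2r_t$ over $0\le t\le T$, and take $s=\lceil t/2\rceil$ and $u=\lfloor t/2\rfloor$. Maximality gives $r_s\le4r_t$, and $\alpha\ge(t+1)/(4(T+1))$. Hence
$$r_t\le2^{12}\frac{(T+1)^2}{(t+1)^2}\,r_T+\frac{r_t}2 .$$
This proves the lemma for the maximizing $t$, and therefore for all $t\le T$. ■

Let $h=\sup_{p,p'}H^2(p,p')$ be the squared diameter of the class. Call a time $t$ *early* if $th\le1/4$, and *late* otherwise.

*Lemma 3:* If $t$ is early, then $r_0\le137\,r_t$. If the class is convex and all times of $W$ are late, then $C(W)\ge c\sum_{t\in W}1/t$.

*Proof:* We first note that densities with $g\ge g'/2$ satisfy
$$D(p\|g)\le D(p\|g')+9H^2(p,g). \tag{14}$$
Indeed, where $p\le4g$ we have $d(p,g)\le(p-g)^2/g\le9(\sqrt p-\sqrt g)^2$. Where $p>4g$,
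$$d(p,g)\le d(p,g')+p\log2+p/4\le d(p,g')+4(\sqrt p-\sqrt g)^2 .$$

Let $t$ be early, and take a rule for time $t$ with worst-case regret $\rho$. Fix a member $p_0$, and let $g$ be the mean output of the rule under $p_0$. This density uses no data.

For any member $p$, the measure $\min(p^{\otimes t},p_0^{\otimes t})$ has mass at least $1/2$. Let $g'$ be the mean output under its normalization. Then $g\ge g'/2$, and convexity of the divergence gives
$$D(p\|g')\le2\rho,\qquad D(p_0\|g')\le2\rho,\qquad D(p_0\|g)\le\rho .$$
By the triangle inequality, $H^2(p,g)\le(2\sqrt2+1)^2\rho\le15\rho$. Now (14) gives $D(p\|g)\le137\rho$, which proves the first claim.

For the second claim, choose members $p_0,p_1$ with $H^2(p_0,p_1)\ge h/2$. Put
$$p_x=(1-x)p_0+xp_1,\qquad\Delta=\int\frac{(p_1-p_0)^2}{p_0+p_1}\ge\frac h2 .$$
For $x,x'\in[\frac14,\frac34]$, the function $(\sqrt{p_x}+\sqrt{p_{x'}})^2$ lies between $p_0+p_1$ and $3(p_0+p_1)$. Hence
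$$\tfrac13(x-x')^2\Delta\le H^2(p_x,p_{x'})\le(x-x')^2\Delta .$$

If $t$ is late, then $\delta=(128\,t\Delta)^{-1/2}\le1/4$. By (3), every rule $q_t$ satisfies $\ell(p_x,q_t)+\ell(p_{x+\delta},q_t)\ge c/t$ for all $x\in[\frac14,\frac12]$. Its average regret under the uniform prior on $x\in[\frac14,\frac34]$ is thus at least $c/t$. This prior does not depend on $t$, so the bounds can be summed over $W$. ■

*Proof of Theorem 5:* At early times, use one fixed density with regret at most $2r_0$. By Lemma 3 and (1), the early part of a window $W$ costs at most $274\,C(W)$.

At late times, use the predictor $q^{(2)}$ of Lemma 1. By Lemma 2, that lemma applies with $\kappa=2^{15}$. By Lemma 3, its additive term on the late part of $W$ is at most $c\,C(W)$. ■

Lemma 2 also extends a conclusion of [1] beyond the multinomial case. For every convex class, $R^*(N,L)$ and $R^*(N,1)$ agree up to a universal constant whenever $L\le N+1$.

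## VIII. Conclusions and Future Work

One predictor can serve all training and test sizes, for any i.i.d. class, at a price of order $\sqrt{\log T}$, and the exponent $1/2$ cannot be lowered. A regular batch regret reduces the worst-case price to order $\log\log T$, and convexity reduces it to a constant.

Without features, our upper and lower bounds still differ by a factor $(\log\log T)^{3/2}$. The exact order in that setting remains open, as does the worst-case price over a fixed finite alphabet.

The constant in Theorem 5 is very large, and it would be useful to know its best value. Finally, our predictors are assembled from solutions of min-max problems. Computing them efficiently, perhaps by adapting the Arimoto-Blahut iteration of [1], is a natural next step.
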